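# A short proof of Taylor's law for semivariances of heavy-tailed data with tail index in (0, 1)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brown, Cohen, Tang, and Yam proved that the semivariances of a random sample from a nonnegative, approximately stable law with index $\alpha\in(0,1)$ grow like powers of the sample mean. The exponent is $2$ for the lower and local lower semivariances, $(2-\alpha)/(1-\alpha)$ for the upper semivariance, and $(2-\alpha^2)/(1-\alpha)$ for the local upper semivariance. We prove these laws in about a page from the strong law of large numbers and the first Borel–Cantelli lemma. The proof uses no stable limit theorem, empirical process, or theory of regular variation. For the two upper semivariances, it strengthens convergence in probability of the ratios of logarithms to almost sure convergence, and it requires of the tail only that $\mathbb P(X>t)=t^{-\alpha+o(1)}$. The same estimates treat one-sided moments of every positive order. For approximately stable laws, a separate short argument recovers the limit distribution of the number of observations above the sample mean.

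Taylor's law | semivariance | heavy tail | strong law of large numbers

> **Significance.** When nonnegative data have a tail index below one, the sample mean and the spread above it both diverge, but their growth rates are linked. Two facts explain the link. The largest observation and the sum of all observations have the same growth exponent, and every sufficiently long block of the sample contains an observation above the sample mean. Each fact takes only a few lines to prove.

Nonnegative random variables with infinite mean serve as models for quantities dominated by rare, very large values [Resnick (1) and Embrechts et al. (2)]. Their sample moments have no finite limits, but these moments may still be compared with one another. A power relation between a variance and a mean is called Taylor's law [Taylor (3)] or fluctuation scaling [Eisler et al. (4)].

Brown, Cohen, and de la Peña (5) found such a relation for samples from a nonnegative stable law. Brown, Cohen, Tang, and Yam (6) (hereafter BCTY) extended it to four sample semivariances. They identify these four laws, contained in their theorems 1 and 2 and corollaries 1 and 2, as their central results. The hardest concerns the local upper semivariance, which involves the number of observations above a threshold computed from the same observations.

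We prove the four laws by finding the growth exponent of each statistic directly. For the upper semivariances, all upper bounds come from one finite moment of order $p<\alpha$, and all lower bounds come from one union bound over blocks of the sample. These bounds hold together on almost every sample path, so the dependence between the sample mean and the observations needs no analysis.

Section 1 fixes notation, and Section 2 reviews earlier work. Section 3 states the laws for semivariances. Section 4 treats moments of other orders, and Section 5 treats limits in distribution. Proofs are in the Appendix. Its parts A and B are the whole proof of the main results.

## 1. Preliminary

Throughout, $X,X_1,X_2,\ldots$ are independent, identically distributed, finite, nonnegative random variables, and $\overline F(t):=\mathbb P(X>t)$. Atoms are allowed. For a sample of size $n\ge2$ and $h>0$, put

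$$M_h':=\frac1n\sum_{i=1}^nX_i^h,\qquad N_n^+:=\#\{i\le n:X_i>M_1'\},\qquad N_n^-:=n-N_n^+.$$

With $x_+:=\max\{x,0\}$, the one-sided central moments and their local versions are

$$M_h^+:=\frac1n\sum_{i=1}^n(X_i-M_1')_+^h,\qquad M_h^-:=\frac1n\sum_{i=1}^n(M_1'-X_i)_+^h,\qquad M_h^{\pm*}:=\frac{nM_h^\pm}{N_n^\pm}.$$

For an integer $h\ge2$, the central moment is $M_h=M_h^++(-1)^hM_h^-$. The upper and lower semivariances and their local versions are

$$v_n^\pm:=\frac{nM_2^\pm}{n-1},\qquad v_n^{\pm*}:=\frac{(n-1)v_n^\pm}{N_n^\pm}.\tag{1}$$

The sample variance is $v_n=v_n^++v_n^-$. The proofs show that every quotient and logarithm in our theorems is almost surely (a.s.) defined for all large $n$. We write $Y_n=n^{a+o(1)}$ to mean $\log Y_n/\log n\to a$.

**Definition 1.** $X$ has *logarithmic tail index* $\alpha$ if, as $t\to\infty$,

$$\frac{\log\overline F(t)}{\log t}\to-\alpha.\tag{2}$$

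The main proof takes two facts as known. The strong law says that averages of independent copies of a nonnegative random variable converge a.s. to its expectation, finite or infinite. The first Borel–Cantelli lemma says that if a sequence of events has summable probabilities, then a.s. only finitely many of them occur.

## 2. Background and Prior Results

For $0<\alpha<1$, let $F(1,\alpha)$ be the stable law with Laplace transform $e^{-\lambda^\alpha}$ [Feller (7)], and let $\alpha^*:=(2-\alpha)/(1-\alpha)$. BCTY call $X$ approximately stable, written $X\overset{d}{\approx}F(1,\alpha)$, if

$$t^\alpha\overline F(t)\to\frac1{\Gamma(1-\alpha)}\quad\text{as }t\to\infty.\tag{3}$$

Eq. 3 implies Eq. 2, as does any regularly varying tail of index $-\alpha$. Eq. 2 also admits tails that are not regularly varying. An example is $\mathbb P(X=2^{j/\alpha})=2^{-j}$, $j\ge1$, for which $t^\alpha\overline F(t)$ oscillates between 1 and 2.

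Brown et al. (5) showed that $v_n/(M_1')^{\alpha^*}$ converges in distribution for stable samples. Under Eq. 3 and for $X$ without atoms, BCTY (ref. 6, theorem 2) obtained the limits in Eq. 5 below in probability. Their development starts from the law for the variance and shows that the lower semivariance is negligible beside it. For the local upper semivariance, they find the limit distribution of $N_n^+/n^\alpha$ using a result of Einmahl (8) on the tail of the empirical distribution function. Their treatment of higher moments follows the transform method of Albrecher et al. (9). Our proof of the semivariance laws needs none of these steps.

Cohen et al. (10) established Taylor's law for the variance under regular variation, and Cheng et al. (11) study extensions to dependent and heterogeneous data, which we do not consider. Our account of BCTY's method rests on their main text, and ref. 11 is cited from memory. We have not examined BCTY's supplement or the proofs in refs. 10 and 11.

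Several of our ingredients are known. Chang et al. (ref. 12, theorem 2.3) showed that Eq. 2 is equivalent to $\max_{i\le n}X_i=n^{1/\alpha+o(1)}$ a.s. The one-block case of our Lemma 1 is the standard argument that they use for the lower bound. Our upper bound on the sum is an easy weak form of the strong law of Marcinkiewicz and Zygmund (13). Meerschaert and Scheffler (14) and Politis (15) estimated tail indices from the growth exponents of diverging statistics. We reprove what we need of these results. Our contribution is the observation that the two estimates that locate the maximum and the sum also locate $N_n^+$, once one of them is applied to blocks.

## 3. Taylor's Laws for Semivariances

**A. Lower Semivariances.** When the expectation is infinite, most observations are negligible beside the sample mean. The following statement combines theorem 1, lemma 1, and corollaries 1 and 2 of BCTY. One chain of inequalities proves all of them.

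**Theorem 1.** *If $\mathbb E(X)=\infty$, then a.s., as $n\to\infty$,*

$$\frac{N_n^-}{n}\to1,\qquad\frac{v_n^-}{(M_1')^2}\to1,\qquad\frac{v_n^{-*}}{(M_1')^2}\to1.\tag{4}$$

*Moreover, $\log v_n^-/\log M_1'\to2$ and $\log v_n^{-*}/\log M_1'\to2$ a.s.*

**B. Upper Semivariances.** The next lemma supplies every lower bound that we need.

**Lemma 1.** *Let $X$ have logarithmic tail index $\alpha\in(0,1)$. Let $r\ge0$ and $s>0$ satisfy $r+\alpha s<1$. Then a.s., for all large $n$, at least $\lfloor n^r\rfloor$ of $X_1,\ldots,X_n$ exceed $n^s$.*

**Theorem 2 (Taylor's laws for the upper semivariances).** *Let $X$ have logarithmic tail index $\alpha\in(0,1)$. Then a.s., as $n\to\infty$,*

$$\frac{\log v_n^+}{\log M_1'}\to\frac{2-\alpha}{1-\alpha}\qquad\text{and}\qquad\frac{\log v_n^{+*}}{\log M_1'}\to\frac{2-\alpha^2}{1-\alpha}.\tag{5}$$

*More precisely, a.s.,*

$$M_1'=n^{1/\alpha-1+o(1)},\qquad v_n^+=n^{2/\alpha-1+o(1)},\qquad N_n^+=n^{\alpha+o(1)}.\tag{6}$$

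Theorem 2 contains theorem 2 of BCTY, with a weaker hypothesis and a stronger mode of convergence. Their tail-index estimators $B_2$ and $B_3$ are obtained by continuously inverting the two limits in Eq. 5. Both are therefore strongly consistent under Eq. 2 for $0<\alpha<1$.

## 4. Fluctuation Scaling for Moments of Other Orders

The same estimates apply when the square is replaced by another power.

**Theorem 3.** *Let $X$ have logarithmic tail index $\alpha\in(0,1)$. Each of the following holds a.s. as $n\to\infty$.*

*1) For $h>0$, both $M_h^-/(M_1')^h$ and $M_h^{-*}/(M_1')^h$ tend to $1$.*

*2) For $h\ge\alpha$,*

$$\frac{\log M_h'}{\log M_1'}\to\frac{h-\alpha}{1-\alpha},\qquad\frac{\log M_h^+}{\log M_1'}\to\frac{h-\alpha}{1-\alpha},\qquad\frac{\log M_h^{+*}}{\log M_1'}\to\frac{h-\alpha^2}{1-\alpha}.$$

*3) For $0<h<\alpha$,*

$$\frac{\log M_h^+}{\log M_1'}\to h-\alpha,\qquad\frac{\log M_h^{+*}}{\log M_1'}\to h.$$

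*4) For integers $h\ge2$, $M_h/M_h^+\to1$.*

Parts 2 and 4 give almost sure versions of theorems 4, 5, and 8(3) of BCTY. The last of these is stated there for $h\ge1$. Parts 2 and 3 cover the remaining positive orders and show that the formula for the exponent changes at $h=\alpha$.

## 5. Limit Distributions for Exceedances of the Sample Mean

Under Eq. 3, the proportionality factors in Taylor's laws have limit distributions. Nothing in Sections 3 and 4 depends on this refinement.

**Theorem 4.** *Let $X\overset{d}{\approx}F(1,\alpha)$, $0<\alpha<1$. Then $\big(n^{-1/\alpha}\sum_{i\le n}X_i,\ n^{-2/\alpha}\sum_{i\le n}X_i^2\big)$ converges in distribution to a vector $(U,Q)$ with values in $(0,\infty)^2$, where $U$ has law $F(1,\alpha)$. With $W:=Q/U^{\alpha^*}$,*

$$\frac{N_n^+}{n^\alpha}\xrightarrow{d}\frac{U^{-\alpha}}{\Gamma(1-\alpha)},\qquad\frac{v_n^+}{(M_1')^{\alpha^*}}\xrightarrow{d}W,\qquad\frac{v_n^{+*}}{(M_1')^{\alpha^*+\alpha}}\xrightarrow{d}\Gamma(1-\alpha)\,W.\tag{7}$$

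The first limit is theorem 9 of BCTY, and the second is the case $h=2$ of their theorem 8(2). We obtain $(U,Q)$ by the transform calculation of refs. 6 and 9. For $N_n^+$, Chebyshev's inequality and monotonicity replace the result of Einmahl (8).

## Appendix: Proofs

We suppress the dependence on $n$ and write

$$m:=M_1',\qquad S:=\sum_{i=1}^nX_i=nm,\qquad L:=\max_{i\le n}X_i.$$

Auxiliary parameters approach their limits along sequences, so each proof discards only countably many null sets.

### A. Lower Semivariances

*Proof of Theorem 1.* By the strong law, $m\to\infty$ a.s. Fix $h>0$ and a positive integer $K$. An observation contributes at most $m^h$ to $nM_h^-$, and it contributes nothing if it exceeds $m$. Once $m>K$, an observation $X_i\le K$ contributes at least $(m-K)^h$. Hence

$$\Big(1-\frac Km\Big)^h\,\frac{\#\{i\le n:X_i\le K\}}{n}\ \le\ \frac{M_h^-}{m^h}\ \le\ \frac{N_n^-}{n}\ \le\ 1.\tag{8}$$

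By the strong law, the left side tends a.s. to $\mathbb P(X\le K)$. Letting $K\to\infty$ shows that both middle terms tend to 1 a.s. The case $h=2$ and Eq. 1 give Eq. 4. The logarithmic limits follow because $\log m\to\infty$. ∎

### B. Upper Semivariances

*Proof of Lemma 1.* Choose $\lfloor n^r\rfloor$ disjoint blocks of $k:=\lfloor n^{1-r}\rfloor$ observations each from $X_1,\ldots,X_n$. The probability that some block has no observation above $n^s$ is at most

$$n\{1-\overline F(n^s)\}^k\le n\exp\{-k\overline F(n^s)\}=n\exp\{-n^{1-r-\alpha s+o(1)}\},$$

by Eq. 2. This is summable in $n$ because $r+\alpha s<1$. By the Borel–Cantelli lemma, a.s., for all large $n$, every block has an observation above $n^s$. ∎

*Proof of Theorem 2.* For $0<p<\alpha$, Eq. 2 gives $\mathbb E(X^p)=\int_0^\infty pt^{p-1}\overline F(t)\,dt<\infty$. By the strong law,

$$A_p:=\sum_{i=1}^nX_i^p=O(n)\quad\text{a.s.}\tag{9}$$

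Put $\beta:=1/\alpha-1$, so that $1-\alpha\beta=\alpha$. All estimates below hold a.s. for large $n$.

*Step 1: the mean.* Since $p<1$, the map $x\mapsto x^p$ is subadditive, so $S^p\le A_p$. For $0<s<1/\alpha$, Lemma 1 with $r=0$ then gives

$$n^s<L\le S\le A_p^{1/p}=O(n^{1/p}).$$

Letting $s\uparrow1/\alpha$ and $p\uparrow\alpha$ shows that $L$ and $S$ are both $n^{1/\alpha+o(1)}$. Thus $m=n^{\beta+o(1)}$ and $m/L\to0$.

*Step 2: the upper semivariance.* Keeping only the largest term gives the first inequality in

$$(L-m)^2\le\sum_{i=1}^n(X_i-m)_+^2\le\sum_{i=1}^nX_i^2\le S^2.$$

By Step 1, both ends are $n^{2/\alpha+o(1)}$. Hence $v_n^+=n^{2/\alpha-1+o(1)}$.

*Step 3: the count.* Each observation above $m$ contributes at least $m^p$ to $A_p$, so

$$N_n^+\le A_p/m^p\le n^{1-p\beta+o(1)}.$$

The exponent $1-p\beta$ tends to $\alpha$ as $p\uparrow\alpha$. Conversely, let $0<r<\alpha$. Then $r+\alpha\beta<1$, so some $s>\beta$ satisfies $r+\alpha s<1$. Step 1 gives $n^s>m$, and Lemma 1 gives $N_n^+\ge\lfloor n^r\rfloor$. Letting $r\uparrow\alpha$ proves $N_n^+=n^{\alpha+o(1)}$.

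This establishes Eq. 6. By Eq. 1, $v_n^{+*}=n^{2/\alpha-\alpha+o(1)}$. Dividing the exponents $2/\alpha-1$ and $2/\alpha-\alpha$ by $\beta=(1-\alpha)/\alpha$ gives Eq. 5. ∎

### C. Moments of Other Orders

*Proof of Theorem 3.* Eq. 2 with $\alpha<1$ implies $\mathbb E(X)=\int_0^\infty\overline F(t)\,dt=\infty$, so part 1 follows from Eq. 8.

For part 2, let $0<p<\alpha\le h$. Subadditivity of $x\mapsto x^{p/h}$ gives the last inequality in

$$(L-m)^h\le nM_h^+\le nM_h'\le A_p^{h/p}.$$

By Step 1 and Eq. 9, letting $p\uparrow\alpha$ shows that both middle terms are $n^{h/\alpha+o(1)}$. Divide by $n$ or by $N_n^+=n^{\alpha+o(1)}$, and compare with $m=n^{\beta+o(1)}$.

For part 3, let $h<p<\alpha$, and take $r$ and $s$ as in Step 3. Eventually $n^s>2m$, so at least $\lfloor n^r\rfloor$ observations exceed $2m$. Also, $(X_i-m)^h\le m^{h-p}X_i^p$ whenever $X_i>m$. Therefore

$$\lfloor n^r\rfloor\le nM_h^+/m^h\le A_p/m^p.$$

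These are the bounds of Step 3, so $nM_h^+=m^hn^{\alpha+o(1)}$. Divide by $n$ or by $N_n^+$, and use $(\alpha-1)/\beta=-\alpha$.

For part 4, note that $|M_h-M_h^+|=M_h^-\le m^h$. This is $o(M_h^+)$ by part 2, since $(h-\alpha)/(1-\alpha)>h$ for $h>1$. ∎

### D. Limit Distributions

*Proof of Theorem 4.* Put $C:=1/\Gamma(1-\alpha)$, $U_n:=S/n^{1/\alpha}=m/n^\beta$, and $Q_n:=n^{-2/\alpha}\sum_{i\le n}X_i^2$.

*The sums.* For $\lambda,\mu\ge0$, not both zero, let $\rho$ be the inverse of $g(x):=\lambda x+\mu x^2$ on $(0,\infty)$. By Fubini's theorem and Eq. 3,

$$n\,\mathbb E\big(1-e^{-g(X/n^{1/\alpha})}\big)=\int_0^\infty n\overline F\big(n^{1/\alpha}\rho(y)\big)e^{-y}\,dy\ \to\ \psi(\lambda,\mu):=C\int_0^\infty\rho(y)^{-\alpha}e^{-y}\,dy.$$

Dominated convergence applies because $t^\alpha\overline F(t)$ is bounded on $(0,\infty)$ and

$$\rho(y)^{-\alpha}\le(2\lambda/y)^\alpha+(2\mu/y)^{\alpha/2}.$$

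This bound holds because one of the two terms of $g(\rho(y))=y$ is at least $y/2$. It also shows that $\psi$ tends to 0 at the origin.

By independence, $\mathbb E(e^{-\lambda U_n-\mu Q_n})\to e^{-\psi(\lambda,\mu)}$. The continuity theorem for Laplace transforms gives $(U_n,Q_n)\xrightarrow{d}(U,Q)$ with finite coordinates. Here $\psi(\lambda,0)=\lambda^\alpha$, so $U$ has law $F(1,\alpha)$, and $\psi(0,\mu)=C\,\Gamma(1-\alpha/2)\mu^{\alpha/2}$. Both expressions diverge as their arguments grow, so $U,Q>0$ a.s.

*The count.* For $x>0$, let $G_n(x):=n^{-\alpha}\#\{i\le n:X_i>xn^\beta\}$. The count is binomial, so

$$\mathbb E\,G_n(x)=n^{1-\alpha}\overline F(xn^\beta)\to Cx^{-\alpha},\qquad\operatorname{Var}G_n(x)\le n^{-\alpha}\,\mathbb E\,G_n(x)\to0.$$

By Chebyshev's inequality, $G_n(x)\to Cx^{-\alpha}$ in probability.

Given $0<a<b<\infty$ and $\varepsilon>0$, divide $[a,b]$ into finitely many intervals on each of which $Cx^{-\alpha}$ varies by at most $\varepsilon$. Since $G_n$ is nonincreasing, its largest error on $[a,b]$ is at most $\varepsilon$ plus its largest error at the endpoints of these intervals. Thus $\sup_{a\le x\le b}|G_n(x)-Cx^{-\alpha}|\to0$ in probability. Also, $\limsup_n\mathbb P(U_n\notin[a,b])\le\mathbb P(U\notin(a,b))$, which can be made arbitrarily small. Since $N_n^+/n^\alpha=G_n(U_n)$, it follows that

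$$\frac{N_n^+m^\alpha}{n}=G_n(U_n)\,U_n^\alpha\to C\quad\text{in probability}.\tag{10}$$

Slutsky's theorem now gives the first limit in Eq. 7.

*The semivariances.* We have $0\le M_2'-M_2^+=m^2+M_2^-\le2m^2$, which is a.s. $o(M_2^+)$ by Theorem 2. Hence $v_n^+/M_2'\to1$ a.s. Since $\beta\alpha^*=2/\alpha-1$,

$$M_2'/m^{\alpha^*}=Q_n/U_n^{\alpha^*}\xrightarrow{d}W,$$

which gives the second limit. The third follows from the second, Eq. 10, and

$$\frac{v_n^{+*}}{m^{\alpha^*+\alpha}}=\frac{v_n^+}{m^{\alpha^*}}\cdot\frac{n-1}{N_n^+m^\alpha}.\qquad∎$$

## References

1. S. I. Resnick, *Heavy-Tail Phenomena: Probabilistic and Statistical Modeling* (Springer, 2007).
2. P. Embrechts, C. Klüppelberg, T. Mikosch, *Modelling Extremal Events for Insurance and Finance* (Springer, 1997).
3. L. R. Taylor, Aggregation, variance and the mean. *Nature* **189**, 732–735 (1961).
4. Z. Eisler, I. Bartos, J. Kertész, Fluctuation scaling in complex systems: Taylor's law and beyond. *Adv. Phys.* **57**, 89–142 (2008).
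5. M. Brown, J. E. Cohen, V. H. de la Peña, Taylor's law, via ratios, for some distributions with infinite mean. *J. Appl. Probab.* **54**, 657–669 (2017).
6. M. Brown, J. E. Cohen, C.-F. Tang, S. C. P. Yam, Taylor's law of fluctuation scaling for semivariances and higher moments of heavy-tailed data. *Proc. Natl. Acad. Sci. U.S.A.* **118**, e2108031118 (2021).
7. W. Feller, *An Introduction to Probability Theory and Its Applications* (Wiley, 1971), vol. 2.
8. J. H. J. Einmahl, The empirical distribution function as a tail estimator. *Stat. Neerl.* **44**, 79–82 (1990).
9. H. Albrecher, S. A. Ladoucette, J. L. Teugels, Asymptotics of the sample coefficient of variation and the sample dispersion. *J. Stat. Plan. Inference* **140**, 358–368 (2010).
10. J. E. Cohen, R. A. Davis, G. Samorodnitsky, Heavy-tailed distributions, correlations, kurtosis and Taylor's Law of fluctuation scaling. *Proc. R. Soc. A* **476**, 20200610 (2020).
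11. P. H. Cheng, J. E. Cohen, H. K. Ling, S. C. P. Yam, Generalized Taylor's law for dependent and heterogeneous heavy-tailed data. Preprint (2025).
12. S. Chang, D. Li, Y. Qi, A. Rosalsky, A simple point estimator of the power of moments. arXiv:1703.10716 (2017).
13. J. Marcinkiewicz, A. Zygmund, Sur les fonctions indépendantes. *Fund. Math.* **29**, 60–90 (1937).
14. M. M. Meerschaert, H.-P. Scheffler, A simple robust estimation method for the thickness of heavy tails. *J. Stat. Plan. Inference* **71**, 19–34 (1998).
15. D. N. Politis, A new approach on estimation of the tail index. *C. R. Acad. Sci. Paris Ser. I* **335**, 279–282 (2002).
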